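\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Lim}{\mathrm{Lim}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dec}{\mathrm{dec}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\dc}{\delta_\square}
\newcommand{\eps}{\varepsilon}
\newcommand{\seg}[1]{\langle #1\rangle}

\title{The possible limits of Markov logic networks}
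\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A Markov logic network (MLN) defines a random structure on each finite domain. We ask which distributions can appear in the limit as the domain grows.

For every language with a binary relation symbol we construct one first-order soft constraint such that every exchangeable distribution is the limit for some value of its weight. The suitable weights are dense, and for almost every weight all exchangeable distributions are limit points. With one auxiliary unary symbol the constraint can be made quantifier-free. MLNs with rational weights give exactly the limit computable distributions.

For quantifier-free MLNs on graphs, without auxiliary symbols, there is an obstruction. Call a graphon algebraic if its rooted densities of connected graphs are linearly dependent; every regular graphon is an example. We prove that every algebraic graphon is the limit of a quantifier-free MLN, that the algebraic graphons are exactly the limits of the most probable worlds of such MLNs, and that any other graphon which is a limit maximizes entropy under finitely many density constraints.
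\end{abstract}

\maketitle

\section{Introduction}

\subsection{Relational models and the size of the domain}

A model in statistical relational AI is a finite description of a random structure, or possible world, that makes sense on every finite domain. Its parameters are usually estimated on one domain and then used on another, which may be much larger. This leads to two questions about any class of models. Do the probabilities of queries converge as the domain grows? And what can they converge to? The second question asks which large populations the class is able to describe.

\subsection{Markov logic networks}

A Markov logic network (MLN) \cite{RD} attaches weights to finitely many first-order formulas, called soft constraints. A world gains probability with each tuple that satisfies one of them. Koponen \cite{Kop} studied the effect of the domain size on MLNs. She described the asymptotic behaviour of quantifier-free MLNs over one unary symbol, compared MLNs with lifted Bayesian networks, and pointed to the lack of a general theory.

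An MLN treats all elements alike, so any limit of its distributions is exchangeable. We will see that this is the only restriction once the language has a binary symbol. If we allow neither quantifiers nor auxiliary symbols, then a further restriction appears.

\subsection{Contributions}

Section~\ref{sec:one} treats all languages with a binary symbol. Theorem~\ref{thm:universal} gives a single soft constraint whose weight can be tuned, inside any interval, to produce any exchangeable limit, and more generally any nonempty closed set of limit points. Theorem~\ref{thm:rational} characterizes the limits of MLNs with rational weights.

Section~\ref{sec:qf} treats quantifier-free MLNs over the language of graphs. These are exponential random graph models whose parameters are not rescaled with the domain size. Theorem~\ref{thm:algebraic} shows that a single linear relation between the rooted densities of a graphon suffices to make it a limit. It also shows that such a relation is necessary and sufficient for being the limit of the most probable worlds. In other words, it determines which graphons describe the exact extremal graphs of a linear combination of subgraph counts. Theorem~\ref{thm:entropy} shows that the only other way to be a limit is to maximize entropy.

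\subsection{Related work and discussion}

Poole et al.\ \cite{Poo}, Mittal et al.\ \cite{Mit} and Weitk\"amper \cite{Wei} studied limit probabilities of ground atoms for particular MLNs and their rescalings. Tousinejad and Koponen classified a family of two-variable MLNs \cite{TK1}. They found failures of the first-order convergence law, as well as sensitivity to arbitrarily small changes of the weights. They also proved a 0-1 law for soft clique constraints \cite{TK2}. Jaeger and Schulte \cite{JS} characterized projective families of distributions, which are the finite marginals of the exchangeable laws below. Ku\v{z}elka \cite{Kuz} studied the expressivity of MLNs on a fixed domain.

On the graph side, the closest results concern finitely forcible graphons. These are the graphons that uniquely optimize some linear combination of densities \cite[Proposition~3]{KLNS}. Lov\'asz and Szegedy \cite{LS} found necessary conditions for finite forcibility by variational arguments, and Lemma~\ref{lem:open} is an argument of their kind. Cooper, Kr\'al' and Martins \cite{CKM} embedded every graphon into a finitely forcible one, and Kr\'al', Lov\'asz, Noel and Sosnovec \cite{KLNS} showed that it can occupy a $1-\eps$ fraction. We do not embed the given graphon into a larger one. Our auxiliary structure has $o(n)$ vertices and is controlled by lower order terms of the subgraph counts.

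Several tools are borrowed. Encoding computations in finite structures goes back to Trakhtenbrot and Fagin, and was applied to lifted inference in \cite{BVGS, Jae}. In particular, Jaeger \cite{Jae} simulates existential quantifiers by weights. Storing an infinite sequence in a real weight is an idea of Siegelmann and Sontag \cite{SS}. Limit computability is known to characterize the limit measures of cellular automata \cite{HS}. The role of entropy maximizers is familiar from \cite{CD, RS}. Lemma~\ref{lem:exact}, on realizing subgraph counts exactly, builds on the use of disjoint unions by Erd\H{o}s, Lov\'asz and Spencer \cite{ELS}. Related exact results appear in \cite{SSZ, Sch}.

\subsection{Notation and terminology}

Let $[n]:=\{1,\dots,n\}$ and $\seg{N}:=\{0,\dots,N-1\}$. Logarithms have base 2, and $|z|$ is the maximum norm of a vector $z$. A {\em language} $\sigma$ is a finite set of relation symbols, some of which may be declared irreflexive and symmetric. $FO(\sigma)$ is the set of first-order formulas over $\sigma$, with equality. For a formula $\varphi(\bar x)$ and a structure $\A$, let $\varphi(\A)$ be the set of tuples that satisfy $\varphi$ in $\A$. The set of $\sigma$-structures with domain $[n]$ is $\mathbf{W}_n$.

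The {\em pullback} of a structure $\B$ along a map $g:A\to B$ is the structure on $A$ in which $S(\bar a)$ holds if and only if $\B\models S(g(\bar a))$. If all fibres of $g$ have the same size $m$, we call it an ($m$-fold) {\em blow-up} of $\B$.

\section{The limits of MLNs with one soft constraint}\label{sec:one}

In this section $\sigma$ is a language that contains a binary symbol $R$, and $U\notin\sigma$ is a unary symbol. We define limits of MLNs and determine which ones occur.

\begin{defin}
An {\em MLN over $\sigma$} is a finite set $\M$ of pairs $(\varphi,w)$ with $\varphi\in FO(\sigma)$ and $w\geq0$. It is {\em quantifier-free} if all its formulas are. The distribution $\PP_n^\M$ on $\mathbf{W}_n$ gives $\A$ a probability proportional to
\[
\prod_{(\varphi,w)\in\M}2^{w|\varphi(\A)|}.
\]
\end{defin}

\begin{defin}
A {\em ground formula} is a quantifier-free $\sigma$-formula with positive integers substituted for its variables. An {\em exchangeable law} is a permutation invariant probability measure on the $\sigma$-structures with domain $\{1,2,\dots\}$. Fix an effective enumeration $\psi_1,\psi_2,\dots$ of the ground formulas. The set $\mathbf{E}$ of exchangeable laws is compact under the metric
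\[
d(Q,Q'):=\sum_i2^{-i}|Q(\psi_i)-Q'(\psi_i)|.
\]
Let $\M$ be an MLN over a language containing $\sigma$. Then $\Lim(\M)$ is the set of $Q\in\mathbf{E}$ such that, along some subsequence, $\PP_n^\M(\psi)\to Q(\psi)$ for all ground formulas $\psi$. We say that $\M$ {\em converges to} $Q$ if this holds along the whole sequence.
\end{defin}

By a diagonal argument $\Lim(\M)$ is nonempty and closed, and $\M$ converges to $Q$ if and only if $\Lim(\M)=\{Q\}$.

\begin{theor}\label{thm:universal}
There is a formula $\varphi\in FO(\sigma)$, and also a quantifier-free formula $\varphi\in FO(\sigma\cup\{U\})$, such that the MLNs $\M_w:=\{(\varphi,w)\}$ have the following properties.
\begin{enumerate}
\item[(a)] For every nonempty closed $\mathbf{C}\subseteq\mathbf{E}$, the weights $w$ with $\Lim(\M_w)=\mathbf{C}$ are dense in $(0,\infty)$. In particular, every exchangeable law is the limit of some $\M_w$.
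\item[(b)] For Lebesgue almost every $w>0$, $\Lim(\M_w)=\mathbf{E}$.
\end{enumerate}
\end{theor}

\begin{rem}
(Implications for learning) On a fixed domain, $\PP_n^{\M_w}$ is continuous in $w$. So data from domains of bounded size can at best locate $w$ in an interval, and by part (a) this excludes no limit behaviour.

(Directed models) The distributions of a lifted Bayesian network are also permutation invariant. Hence its set of limit points equals $\Lim(\M_w)$ for some $w$. In contrast, quantifier-free MLNs and lifted Bayesian networks can be incomparable when equality of the finite distributions is required \cite{Kop}.
\end{rem}

Call $Q\in\mathbf{E}$ {\em limit computable} if there is a computable function $g$ with rational values in $[0,1]$ such that $\lim_{j\to\infty}g(i,j)=Q(\psi_i)$ for every $i$.

\begin{theor}\label{thm:rational}
For $Q\in\mathbf{E}$ the following are equivalent.
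\begin{enumerate}
\item Some MLN with rational weights, over a language containing $\sigma$, converges to $Q$.
\item $Q$ is limit computable.
\item There is a formula $\varphi\in FO(\sigma)$, and also a quantifier-free $\varphi\in FO(\sigma\cup\{U\})$, such that $\{(\varphi,w)\}$ converges to $Q$ for every $w>0$.
\end{enumerate}
\end{theor}

For example, the limit probability of $R(1,2)$ under an MLN with rational weights can be a noncomputable number, such as the halting probability of a universal machine.

Both theorems are proved in Appendix~\ref{app:one}. The idea is to force $o(n)$ elements to carry out a computation that dictates the structure on almost all other elements. In Theorem~\ref{thm:universal} the computation must find out what $w$ is. It holds a number $a$ that is rewarded linearly by the weight and penalized quadratically by a loss of free bits. The most likely value of $a$ then reveals many digits of $w$.

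\section{Graphons that are limits of quantifier-free MLNs}\label{sec:qf}

In this section $\sigma=\{R\}$, where $R$ is binary, irreflexive and symmetric, and all MLNs are over $\sigma$. So $\mathbf{W}_n$ is the set of graphs on $[n]$. We ask which graphons remain as limits when quantifiers are forbidden.

We use the terminology of \cite{Lov}. A {\em graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. The {\em density} of a graph $F$ in $W$ is
\[
t(F,W):=\int\prod_{uv\in E(F)}W(x_u,x_v)\prod_{v}dx_v.
\]
If $F$ has a root, then $t_x(F,W)$ is the same integral with the variable of the root fixed at $x$. This notation extends to linear combinations of rooted graphs. A graph $G$ is identified with the step graphon $W_G$ of its adjacency matrix, and $t_v(F,G)$ is the rooted density at a vertex $v$. The cut norm and cut distance are $\|\cdot\|_\square$ and $\dc$. The {\em entropy} of $W$ is
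\[
\Ent(W):=-\int\big(W\log W+(1-W)\log(1-W)\big).
\]
An MLN {\em converges to $W$} if it converges to the law of the infinite $W$-random graph. By \cite{DJ} this holds if and only if $\dc(G,W)\to0$ in probability, where $G$ has distribution $\PP_n^\M$.

\begin{defin}
A graphon $W$ is {\em $k$-independent} if the functions $x\mapsto t_x(F,W)$ are linearly independent in $L^2[0,1]$, where $F$ ranges over the isomorphism types of connected rooted graphs with at most $k$ vertices. (The graph with one vertex gives the constant 1.) We call $W$ {\em transcendental} if it is $k$-independent for all $k$, and {\em algebraic} otherwise.
\end{defin}

Gluing two graphs at their roots multiplies their rooted densities. So the Gram matrix of the functions above consists of densities of connected graphs with fewer than $2k$ vertices. It follows that $k$-independence is an open condition which depends only on these densities.

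\begin{exam}
The following graphons are algebraic.
\begin{enumerate}
\item Every regular graphon, since $t_x(K_2,W)$ is constant.
\item Every graphon in which some graph has induced density zero. We may enlarge this graph so that it is connected, and then its rooted induced density is a nontrivial combination of connected rooted graphs.
\item Every graphon of finite rank $r$. The rooted densities of $K_2,\dots,K_{r+2}$ are polynomials in $r$ eigenfunctions, so they satisfy a polynomial relation. This includes $W(x,y)=xy$, which is not finitely forcible \cite{LS}.
\end{enumerate}
\end{exam}

A {\em most probable world} of $\M$ is a graph that maximizes $\PP_n^\M$. We say that the most probable worlds {\em converge to $W$} if $\dc(G_n,W)\to0$ for every choice of most probable worlds $G_n\in\mathbf{W}_n$.

\begin{theor}\label{thm:algebraic}
For a graphon $W$ the following are equivalent.
\begin{enumerate}
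\item $W$ is algebraic.
\item $W$ minimizes, not necessarily uniquely, some nonzero linear combination of densities of connected graphs with at least two vertices.
\item The most probable worlds of some quantifier-free MLN converge to $W$.
\item There is a quantifier-free MLN $\M$ such that both $\M$ and its most probable worlds converge to $W$, and this remains true when all weights are multiplied by any positive constant.
\end{enumerate}
\end{theor}

Call $W$ an {\em entropy maximizer} if, for some $k$, we have $\Ent(V)\leq\Ent(W)$ whenever $V$ and $W$ give the same density to all graphs with at most $k$ vertices. Call it {\em strict} if $k$ can be chosen so that equality of the entropies implies $\dc(V,W)=0$.

\begin{theor}\label{thm:entropy}
Let $W$ be transcendental.
\begin{enumerate}
\item[(a)] If a quantifier-free MLN converges to $W$, then $W$ is an entropy maximizer, and for some $\eps>0$ we have $\eps\leq W\leq1-\eps$ almost everywhere.
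\item[(b)] If $W$ is a strict entropy maximizer, then some quantifier-free MLN converges to $W$.
\end{enumerate}
\end{theor}

The main step is the implication from (1) to (4) in Theorem~\ref{thm:algebraic}, proved in Appendix~\ref{app:suff}. We have to do without the symbol $U$ that marks the computation. No finite configuration can serve as a marker, since $W$ may contain all of them. Instead we plant a few vertices that slightly violate the relation satisfied by $W$, and amplify the violation into an almost exact indicator function. The remaining parts of the two theorems are proved in Appendix~\ref{app:nec}.

\begin{exam}\label{ex:trans}
Let $G_1,G_2,\dots$ be a computable list in which every finite graph occurs infinitely often. Let $W^*$ be the disjoint union of the graphons $W_{G_i}$, where the $i$th is placed on an interval of length $2^{-i}$. We claim that $W^*$ is transcendental.

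Suppose that $t_x(f,W^*)=0$ almost everywhere, where $f$ is a combination of connected rooted graphs. Let $f_l$ be the part of $f$ with $l$ non-root vertices. For every graph $G$ and vertex $v$, the polynomial $\sum_lt_v(f_l,G)z^l$ vanishes at $z=2^{-i}$ whenever $G_i=G$. So $t_v(f_l,G)=0$ for all $l$, $G$ and $v$, and Lemma~\ref{lem:poly} gives $f=0$.
\end{exam}

\begin{cor}\label{cor:main}
(a) A graphon that is not essentially bounded away from $0$ and $1$ is the limit of a quantifier-free MLN if and only if it is algebraic.

(b) The graphons that are limits of quantifier-free MLNs form a meagre set.

(c) There is $\varphi\in FO(\sigma)$ such that $\{(\varphi,w)\}$ converges to $W^*$ for every $w>0$, but no quantifier-free MLN converges to $W^*$.
\end{cor}

\begin{proof}
Part (a) follows from the two theorems. For (b), the transcendental graphons form a $G_\delta$ set. It is dense, because the argument of Example~\ref{ex:trans} applies to the disjoint union of any graphon with a small copy of $W^*$. The $0/1$-valued graphons also form a dense $G_\delta$ set, since $\Ent$ is upper semicontinuous. By (a), no graphon in the intersection is a limit. Part (c) follows from (a) and Theorem~\ref{thm:rational}, since the law of the $W^*$-random graph is computable.
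\end{proof}

Thus the symbol $U$ cannot in general be dropped from the quantifier-free versions of Theorems~\ref{thm:universal} and~\ref{thm:rational}. Koponen \cite{Kop} conjectured, for one unary symbol, that quantifiers cannot be eliminated from MLNs even approximately. Part (c) proves the corresponding statement for graphs.

\section{Conclusion}

We have seen that exchangeability is the only restriction on the limits of MLNs over a language with a binary symbol, even if there is just one soft constraint. For rational weights, limit computability is the only further restriction. For quantifier-free MLNs on graphs, the algebraic graphons are limits, they are exactly the limits of most probable worlds, and any other limit graphon is an entropy maximizer.

One case is left open. We do not decide whether a transcendental entropy maximizer that is not strict can be a limit, or whether such a graphon exists. Our results concern ground formulas, so they do not give first-order convergence laws. Finally, our soft constraints have very many variables. It would be useful to know how many variables are needed for Theorem~\ref{thm:universal}, since this number bounds the range in which classifications like those of \cite{Kop, TK1} can be expected.

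\appendix

\section{Auxiliary results}

\subsection*{Counting terms}

Every quantifier-free formula, with value 0 or 1, is a {\em term}, and so is every real constant. Terms are closed under addition, multiplication and summation $\sum_x$ over the domain. For example, the domain size is the term $n=\sum_x1$. A term is {\em closed} if it has no free variables, and {\em integral} if all its constants are integers.

\begin{lem}\label{lem:terms}
Let $T$ be a closed term.
\begin{enumerate}
\item[(a)] There is a quantifier-free MLN $\M$ such that $\PP_n^\M(\A)$ is proportional to $2^{T(\A)}$ for every $n$.
\item[(b)] Suppose that $T$ is integral and that $\zeta(x_1,x_2,\dots)$ is a quantifier-free formula that implies $x_1\neq x_2$. Then there is a quantifier-free $\varphi$ such that $|\varphi(\A)|-n(n-1)T(\A)-|\zeta(\A)|$ depends only on $n$.
\end{enumerate}
\end{lem}

\begin{proof}
After renaming bound variables and multiplying out, $T(\A)=c_0+\sum_ic_i|\psi_i(\A)|$ with quantifier-free $\psi_i$. If $\psi$ has $k$ variables then $-|\psi(\A)|=|\neg\psi(\A)|-n^k$. So, up to a function of $n$, we may assume that all $c_i\geq0$. This proves (a).

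In (b) the $c_i$ are integers, and by repeating formulas we may take them to be 1. Adding a conjunct $x_1\neq x_2$ in two new variables multiplies a count by $n(n-1)$. It remains to express $\sum_{i=1}^h|\chi_i(\A)|$ as one count, where each $\chi_i$ implies $x_1\neq x_2$. Give all $\chi_i$ the same variables $\bar x$ by adding conjuncts $x_l=x_1$, and let
\[
\varphi(\bar x,y_1,\dots,y_h):=\bigvee_{i}\Big(\chi_i(\bar x)\wedge y_i=x_2\wedge\bigwedge_{l\neq i}y_l=x_1\Big).
\]
The disjuncts exclude each other, so their counts add up.
\end{proof}

\subsection*{Reading a sequence from a real number}

Cut the binary digits of $x\geq0$ after the point into consecutive blocks, where block $j$ has $j+2$ digits and ends at position $\ell_j$. (For dyadic $x$ use the terminating expansion.) Let $\dec_j(x)\in[j]$ be the position of the first 1 among the first $j$ digits of block $j$, or $j$ if there is none. Call a block {\em clean} if it ends with 01. Then
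\begin{equation}\label{eq:dec}
\text{if block $j$ of $w$ is clean and $|x-w|\leq2^{-\ell_j}$, then $\dec_j(x)=\dec_j(w)$.}
\end{equation}
Indeed, $2^{\ell_j-2}w$ has fractional part in $[1/4,1/2)$, so $2^{\ell_j-2}x$ has the same integer part. For large $N$, let $j(N)$ be the largest $j$ with $2^{6\ell_j}\leq N$. This function is nondecreasing and takes every large value.

\subsection*{Graphons}

We use the following known facts. The first four are in \cite[Chapters~8--11]{Lov}, and the last is the case $p=1/2$ of \cite[Lemma~2.1 and Theorem~2.3]{CV}.
\begin{enumerate}
\item[(G1)] The space of graphons is compact under $\dc$. Convergence in $\dc$ is equivalent to convergence of all densities, and each density is Lipschitz in $\dc$.
\item[(G2)] If $G$ is the $V$-random graph on $n$ vertices, then $\dc(G,V)\to0$ in probability, uniformly in the graphon $V$.
\item[(G3)] If $B_N$ has $N$ vertices and $\dc(B_N,W)\to0$, then the $B_N$ can be labelled so that $\|W_{B_N}-W\|_\square\to0$.
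\item[(G4)] $\|V\|_*:=t(C_4,V)^{1/4}$ is a norm on bounded symmetric kernels, and $\|V\|_\square\leq\|V\|_*\leq(4\|V\|_\square)^{1/4}$ if $|V|\leq1$.
\item[(G5)] $\Ent$ is upper semicontinuous. If $\Ent\leq s$ on a closed set of graphons, then this set contains at most $2^{(s+o(1))\binom n2}$ graphs on $[n]$.
\end{enumerate}

Let $D$ be a graph, $D_0$ a set of its vertices, and $\alpha=(\alpha_i)_{i\in D}$. For a rooted graph $F$ let $P_F(\alpha):=\sum_\phi\prod_v\alpha_{\phi(v)}$. Here $\phi$ ranges over the homomorphisms from $F$ minus its root to $D$ that send all neighbours of the root into $D_0$. Extend $P$ linearly in $F$.

\begin{lem}\label{lem:poly}
Let $f\neq0$ be a linear combination of isomorphism types of rooted graphs with exactly $s$ non-root vertices. There are $D$ and $D_0$, with $|D|=s$, such that $P_f$ is not the zero polynomial. Moreover $t_v(f,G)\neq0$ for some graph $G$ and vertex $v$.
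\end{lem}

\begin{proof}
Among the graphs with nonzero coefficient, let $F_0$ have the fewest edges. Let $D$ be $F_0$ minus its root, and let $D_0$ be the neighbourhood of the root. The coefficient of $\prod_i\alpha_i$ in $P_F$ counts bijective root preserving homomorphisms $F\to F_0$. Among the graphs in $f$ it is nonzero only for $F=F_0$. So $P_f\neq0$.

Choose a positive integer vector $\alpha$ with $P_f(\alpha)\neq0$. Pull back $D$ with fibres of sizes $M\alpha_i$, and add a vertex $v$ joined to the fibres over $D_0$. The homomorphism count of $f$ at $v$ is $M^sP_f(\alpha)+O(M^{s-1})$, which is nonzero for large $M$.
\end{proof}

\section{Computations inside a possible world}

Let $\sigma$ contain a binary symbol $R$, and let $\rho$ be its maximal arity. A {\em code of size $N$} is a triple $(\B,Y,Z)$, where $\B$ is a $\sigma$-structure on $\seg N$ and $Y,Z\subseteq\seg N$. A {\em program} is a set of codes that is decidable in time polynomial in $N$.

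Adjacency will refer to the formula $E(x,y):=x\neq y\wedge R(x,y)\wedge R(y,x)$. A $(\sigma\cup\{U\})$-structure is {\em pendant} if $U$ consists of exactly those elements that have a neighbour of degree 1.

\begin{prop}\label{prop:sim}
For every program $\Pi$ there is an integer $q\geq1$ such that for every integer $r\geq3$ there is an integral term
\[
H=\sum_i\sum_{\bar x}T_i(\bar x)^2
\]
over $\sigma\cup\{U\}$ with the following properties for all large $n$. Let $N:=\lfloor n^{1/q}\rfloor$, and call a structure on $[n]$ with $H=0$ a {\em solution}.
\begin{enumerate}
\item Every solution has a code $(\B,Y,Z)\in\Pi$ of size $N$, which is invariant under isomorphism. It has a substructure, the {\em bulk}, which is a blow-up of $\B$ and omits at most $n^{1-1/r}$ elements.
\item All codes of size $N$ in $\Pi$ belong to the same positive number of solutions. The same holds for pendant solutions.
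\item There is a closed term whose value in every solution is $N$. There is a quantifier-free formula $\zeta(x_1,x_2,\dots)$ that implies $x_1\neq x_2$, such that $|\zeta(\A)|=|Z|$ in every solution $\A$. Neither depends on $n$.
\item Let $\sigma$ be the language of graphs and let $\sqrt n\leq n-Nm\leq n^{1-1/r}$. Every code of size $N$ in $\Pi$ has a solution that consists of an $m$-fold blow-up as bulk, a set $K\supseteq U$ with $|K|\leq\sqrt n$, and isolated {\em spare} vertices. Vertices of $K$ have at most $m$ neighbours in the bulk, and vertices of $U$ have none. It remains a solution with the same code if we add edges between spare vertices and join some spare vertices to all of $U$.
\end{enumerate}
\end{prop}

\begin{proof}
Represent a code by a word of length $N^\rho$. Its letter at position $i_1+i_2N+\dots+i_\rho N^{\rho-1}$ lists the truth values of $S(i_1,\dots,i_k)$ for all $S\in\sigma\cup\{Y,Z\}$, where $k$ is the arity of $S$. Fix a deterministic machine with one one-way infinite tape, and an integer $d>\rho$, such that for $N\geq2$ the machine decides in fewer than $N^d$ steps whether a word of length $N^\rho$ represents a member of $\Pi$. Put $q:=5d$.

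We list equations ``$T_i(\bar x)=0$ for all $\bar x$'' with integral terms $T_i$. Each step assumes the equations of the earlier steps. Boolean operations are polynomials, so every universal statement about $0/1$-valued terms is such an equation.

\smallskip
{\em Step 1: constants and colours.} Take a graph $\Gamma$ on $\seg p$ with minimum degree at least 2 and no nontrivial automorphism, where $p$ is large enough for what follows. Let $\gamma(y_0,\dots,y_{p-1})$ say that all $y_i$ belong to $U$ and that $i\mapsto y_i$ is an induced embedding of $\Gamma$. Require
\[
\sum_xU(x)=p,\qquad\sum_{\bar y}\gamma(\bar y)=1,\qquad U(x)\to\big(R(x,y)\leftrightarrow R(y,x)\big).
\]
Then $U=\{c_0,\dots,c_{p-1}\}$ for the unique $\bar c$ that satisfies $\gamma$. We may use the $c_i$ in terms, because $T(\bar c,\bar x)=\sum_{\bar y}\gamma(\bar y)T(\bar y,\bar x)$.

An element outside $U$ is {\em active} if it is adjacent to $c_1$ and $c_2$ but not to $c_0$, and {\em passive} otherwise. For $i\geq3$, the active neighbours of $c_i$ form a {\em colour}. This gives as many unary relations on the active elements as we need.

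\smallskip
{\em Step 2: binary relations.} Require that colours $A,A',A_1,\dots,A_{2d+3}$ partition the active elements. Require that adjacency is a perfect matching between $A$ and $A'$, and between $A'$ and each $A_i$. These are equations on degrees. Now
\[
S_i(x,y):=A(x)A(y)\sum_{y',y''}A'(y')A_i(y'')E(y,y')E(y',y'')E(y'',x)
\]
is $0/1$-valued. The edges between $A$ and $A_i$ can make $S_i$ any binary relation on $A$.

\smallskip
{\em Step 3: arithmetic.} Require that one of the $S_i$ is a linear order $<$ of $A$. The term $\rk(x):=\sum_y(y<x)$ identifies $A$ with $\seg{|A|}$. We can force a colour to be an initial segment of $A$ whose length is a given closed term. Let $I$ be an initial segment, write $N$ for the term $|I|$, and require $|A|=N^{2d}$.

We impose an inequality $T\geq0$ by the equation $T=\sum_{i<h}|D_i|N^i$, with new colours $D_i\subseteq I$. The equation implies $T\geq0$, and it can be satisfied whenever $0\leq T<N^h$. We always take $h$ sufficiently large. In this way require $N^q\leq n<(N+1)^q$.

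For $T=1$ and $T=N^d$, the equations
\[
S(x,y)\big(\rk(y)-\rk(x)-T\big)=0,\qquad\sum_{x,y}S(x,y)=|A|-T
\]
force a relation $S$ to be the shift by $T$. Require that the remaining $2d$ relations are functions $\pi_i:A\to I$ with $\rk(x)=\sum_{i=1}^{2d}\rk(\pi_i(x))N^{i-1}$. They give the digits of $x$ in base $N$. A function value can be substituted in a term by summing over it.

\smallskip
{\em Step 4: the computation.} View $A$ as an $N^d\times N^d$ array, listed row by row. The first cell, the first $N^\rho$ cells and the first row are initial segments. The first and last columns are defined by the digits, and neighbouring cells by the shifts. Let further colours, the {\em letter colours}, partition $A$ and describe a tape symbol, with a state if the head is present.

Require that the first row is an initial configuration with an input of length $N^\rho$. Require that every later cell follows from the at most three cells above it by the rule of the machine, where halting configurations are repeated. Require that the rejecting state does not occur. These are universal statements. They say that the input represents a code $(\B,Y,Z)\in\Pi$, which we take as the code of the solution. This code determines all letter colours on $A$.

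\smallskip
{\em Step 5: the bulk.} Require that a passive element has at most one neighbour in $I$, and that a passive neighbour of $i\in I$ is also adjacent to the partner of $i$ in $A'$. Require that all $i\in I$ have the same number $m$ of passive neighbours. These neighbours form the bulk. Its size $Nm$ is a closed term, and we require $(n-Nm)^r\leq n^{r-1}$.

Finally, let $S\in\sigma$ have arity $k$. Whenever $x$ is an input cell and $y_1,\dots,y_k$ are passive with $y_i$ adjacent to $\pi_i(x)$, require that $S(\bar y)$ has the truth value listed at $x$. Then the bulk is an $m$-fold blow-up of $\B$.

\smallskip
{\em Verification.} Part (1) is now clear. For (3), let $\zeta(\bar y,x)$ say that $\gamma(\bar y)$ holds and that, with $\bar y$ as the constants, $x$ is a cell in $I$ whose letter lists $Z$ as true.

Suppose that we are given a code in $\Pi$ of size $N$ and $m$ with $\sqrt n\leq n-Nm\leq n^{1-1/r}$. Such an $m$ exists for large $n$. Build the structure described above with no unnecessary edges. This is possible because different steps use edges between different pairs of sets. The set $K$, consisting of $U$ and the active elements, has size $O(N^{2d})=O(n^{2/5})$. The remaining elements outside the bulk are spare. A spare element stays passive if it is joined to all of $U$, or to only one element of $U$, and edges between spare elements affect no equation. This proves (4). Joining one spare element to each $c_i$ gives a pendant solution, since all elements of $K$ and of the bulk have degree at least 2.

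It remains to compare two codes in $\Pi$ of size $N$. In a solution with the first code, replace the letter colours on $A$ and the relations inside the bulk by those determined by the second code, and change nothing else. The result is a solution with the second code. The operation is reversible, since $R$ is symmetric at the elements of $U$. Every changed pair lies in $U\cup A\cup\text{bulk}$, and each element of this set has two neighbours through unchanged pairs. So the operation preserves being pendant. This proves (2).
\end{proof}

\section{Proofs of Theorems \ref{thm:universal} and \ref{thm:rational}}\label{app:one}

Enumerate, with repetitions allowed, all nonempty finite lists $\beta_1,\beta_2,\dots$ of $\sigma$-structures with domains of the form $\seg h$. We arrange that $\beta_\nu$ has at most $\nu$ members, each of size at most $\nu$, and is computable in time polynomial in $\nu$. Let $Q_\nu$ be the law obtained by choosing a member of $\beta_\nu$ uniformly, and pulling it back along a map with independent uniform values.

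The $Q_\nu$ are dense in $\mathbf{E}$. To see this, form a list from $h$ independent samples of size $h$ from $Q$. For the law of this list, the probability of a ground formula $\psi$ is an average of $h$ independent $[0,1]$-valued variables with mean $Q(\psi)+O(1/h)$. So it tends to $Q(\psi)$ in probability. By compactness,
\begin{equation}\label{eq:dense}
\sup_{Q\in\mathbf{E}}\ \min_{\nu\leq j}d(Q,Q_\nu)\to0\quad\text{as }j\to\infty.
\end{equation}
If the $i$th member of $\beta_\nu$ has domain $\seg h$, let $\B_{\nu,i}^N$ be its pullback to $\seg N$ along $x\mapsto x\bmod h$.

\begin{lem}\label{lem:choose}
Let $\Pi$ be a program with codes of all large sizes. There is a formula $\varphi\in FO(\sigma)$, and also a quantifier-free $\varphi\in FO(\sigma\cup\{U\})$, with the following property for every $w>0$. Up to $o(1)$ in total variation, the distribution of $\{(\varphi,w)\}$ is obtained by choosing a code of size $N$ in $\Pi$ with probability proportional to $2^{w|Z|}$, and then a uniformly random solution with this code. For $\varphi\in FO(\sigma)$, we choose a pendant solution and forget $U$.
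\end{lem}

\begin{proof}
Use Proposition~\ref{prop:sim} with $r=3$. Let $M$ be at least $\rho$ and at least the number of variables of $\zeta$. By Lemma~\ref{lem:terms}(b) there is a quantifier-free $\varphi$ whose count is $|\zeta(\A)|-n^{M+1}(n-1)H(\A)$ up to a function of $n$. So a solution has mass $2^{w|Z|}\geq1$. The other structures have $H\geq1$, and their total mass is at most
\[
2^{O(n^\rho)+wn^M-wn^{M+1}(n-1)}=o(1).
\]
Now apply Proposition~\ref{prop:sim}(2). To get a formula over $\sigma$, replace $U(x)$ by ``$x$ has a neighbour of degree 1'' and repeat the argument within the pendant structures.
\end{proof}

Conditioned on its code, the random solution is permutation invariant. So a fixed tuple of distinct elements behaves like a random one, and lies in the bulk with probability $1-o(1)$. If $\B=\B_{\nu,i}^N$ with $\nu\leq\log N$, then the images of its entries in the $i$th member of $\beta_\nu$ are independent and uniform, up to $o(1)$ in total variation. Hence, for each ground formula $\psi$ and uniformly in $\nu\leq\log N$,
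\begin{equation}\label{eq:mix}
\text{if $\B=\B_{\nu,i}^N$ with $i$ uniform, then $\psi$ has probability $Q_\nu(\psi)+o(1)$.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
For large $N$ put $j:=j(N)$ and $b:=2^{\ell_j}$, so that $b^6\leq N$. Let $\Pi$ consist of the codes
\[
\big(\B_{\nu,i}^N,\ Y_0\cup\{b^5+i\},\ \seg{2ab^2}\big),
\]
where $a\in\{0,\dots,b^2\}$, $\nu=\dec_j(a/b)$, $i$ is an index of the list $\beta_\nu$, and $Y_0\subseteq\seg{b^5-ba^2}$. A code determines $a$, $i$ and $Y_0$, and $\Pi$ is a program. Let $\varphi$ be given by Lemma~\ref{lem:choose}, and fix $w>0$.

The codes with given $a$ and $i$ have total mass
\[
2^{b^5-ba^2}\cdot2^{2wab^2}=2^{b^5+w^2b^3}\cdot2^{-b(a-wb)^2}.
\]
So $i$ is uniform given $a$. When $b\geq w$, some admissible $a$ satisfies $|a-wb|\leq1/2$. Thus the probability that $|a-wb|>1$ is at most $(b^2+1)j2^{-3b/4}=o(1)$. By (\ref{eq:dec}) and (\ref{eq:mix}), for every ground formula $\psi$,
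\begin{equation}\label{eq:track}
\PP_n^{\M_w}(\psi)-Q_{\dec_j(w)}(\psi)\to0
\end{equation}
along those $n$ for which block $j=j(\lfloor n^{1/q}\rfloor)$ of $w$ is clean.

(a) Choose a sequence in $\mathbf{C}$ whose set of limit points is $\mathbf{C}$. By (\ref{eq:dense}) there are $\nu_j\leq j$ such that $(Q_{\nu_j})$ has the same limit points. Consider the weights $w$ such that, for all large $j$, block $j$ is clean and $\dec_j(w)=\nu_j$. They are dense, and (\ref{eq:track}) gives $\Lim(\M_w)=\mathbf{C}$ for each of them.

(b) Fix $\nu$, and let $w$ be uniform between two consecutive integers. For $j>\nu$, the events ``block $j$ is clean and $\dec_j(w)=\nu$'' are independent and have probability $2^{-\nu-2}$. Almost surely infinitely many occur, and then $Q_\nu\in\Lim(\M_w)$ by (\ref{eq:track}). So almost surely the closed set $\Lim(\M_w)$ contains all $Q_\nu$, and equals $\mathbf{E}$.
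\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rational}]
Clearly (3) implies (1). For rational weights, $\PP_n^\M(\psi)$ can be computed to within $1/n$, so (1) implies (2).

Assume (2). Compute $\nu_j\leq j$ that minimizes $\sum_{i\leq j}2^{-i}|Q_\nu(\psi_i)-g(i,j)|$ over $\nu\leq j$. This sum differs from $d(Q_\nu,Q)$ by $o(1)$, uniformly in $\nu$. So $Q_{\nu_j}\to Q$ by (\ref{eq:dense}). Given $N$, run an algorithm that prints $\nu_1,\nu_2,\dots$ in unary for $\lfloor\log N\rfloor$ steps, and let $\nu$ be the last number completed. Let $\Pi$ consist of the codes $(\B_{\nu,i}^N,\{i\},\emptyset)$. Then Lemma~\ref{lem:choose} and (\ref{eq:mix}) give (3).
\end{proof}

\section{Proof that every algebraic graphon is a limit}\label{app:suff}

We prove that (1) implies (4) in Theorem~\ref{thm:algebraic}. If $W=0$ almost everywhere, apply Lemma~\ref{lem:terms}(a) to $-n^3$ times the number of edges. So assume that $W\neq0$. Then every star has positive density in $W$.

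Let $t_x(f,W)=0$ almost everywhere, where $f=\sum_{i=s}^kf_i$, each $f_i$ is a combination of connected rooted graphs with $i$ non-root vertices, and $f_s\neq0$. Put $L:=2s+2$, and let $\Sigma_l$ be the star with $l$ vertices. Implicit constants do not depend on $n$ or $N$.

\subsection*{Step 1: finite graphs that almost satisfy the relation}

There are graphs $B_N$ on $\seg N$ such that $\|W_{B_N}-W\|_*\to0$ and
\begin{equation}\label{eq:sample}
\max_v|t_v(f,B_N)|=O(N^{-1/3}),\qquad t(\Sigma_l,B_N)=t(\Sigma_l,W)+O(N^{-1/3})
\end{equation}
for $l=L,L+1$. Indeed, take the $W$-random graph with sample points $x_v$. Given $x_v$, the mean of $t_v(F,B_N)$ is $t_{x_v}(F,W)+O(1/N)$. Changing the edges at one other vertex changes $t_v(F,B_N)$ by $O(1/N)$. By Azuma's inequality, a deviation of $N^{-1/3}$ has probability $e^{-\Omega(N^{1/3})}$, and the same holds for unrooted densities. Now use a union bound and (G2)--(G4).

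\subsection*{Step 2: the program}

Enumerate the balls $\{V:\|V-W_G\|_*<1/h\}$, for finite graphs $G$ and positive integers $h$, as $\mathbf{O}_1,\mathbf{O}_2,\dots$, so that the centre and radius of $\mathbf{O}_\nu$ are computable in time polynomial in $\nu$. Let $\Pi$ consist of the codes $(B,Y,Z)$ such that
\[
W_B\in\mathbf{O}_\nu\quad\text{for }\nu=\dec_{j(N)}(|Z|/N).
\]
This is a program, since $t(C_4,W_B-W_G)$ is a sum over quadruples of $N|G|$ intervals. Let $q$ be given by Proposition~\ref{prop:sim}.

There are arbitrarily small balls in the list that contain $W$, and each of them contains $W_{B_N}$ for all large $N$. So we can choose $\nu_j\leq j$ such that the radius of $\mathbf{O}_{\nu_j}$ tends to 0 and, for all large $N$, the ball $\mathbf{O}_{\nu_{j(N)}}$ contains both $W$ and $W_{B_N}$. Choose $\theta\in(0,1)$ with all blocks clean and $\dec_j(\theta)=\nu_j$.

Let $z_N$ be an integer nearest to $\theta N$. By (\ref{eq:dec}), $(B_N,\emptyset,\seg{z_N})\in\Pi$ for large $N$. By (\ref{eq:dec}) and (G4), we also have, uniformly over codes of size $N$,
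\begin{equation}\label{eq:sound}
\text{if $(B,Y,Z)\in\Pi$ and $\big||Z|-\theta N\big|\leq1$, then $\|W_B-W\|_\square=o(1)$.}
\end{equation}
Put
\[
e:=3qL,\qquad\delta:=n^{-1/e},\qquad r:=2e,
\]
and let $H$ and $\zeta$ be given by Proposition~\ref{prop:sim}. With $N=\lfloor n^{1/q}\rfloor$, both $N^{-1/3}$ and $n^{-1/2}$ are $O(\delta^L)$.

\subsection*{Step 3: a solution in which $U$ is visible}

Apply Lemma~\ref{lem:poly} to $f_s$. Enlarge $D$ by a disjoint copy of $K_{s+1}$, and add this copy to $D_0$. The polynomial $P_{f_s}$ is still nonzero, as we see by setting the new variables to 0. Fix a positive vector $\alpha$ with $P_{f_s}(\alpha)\neq0$. Note that $D$ contains no $K_{s+2}$, while $P_{K_{s+2}}(\alpha)>0$.

Let $m:=\lfloor(n-\sqrt n-\delta n\sum_i\alpha_i)/N\rfloor$. For large $n$, take the solution from Proposition~\ref{prop:sim}(4) with this $m$ and the code $(B_N,\emptyset,\seg{z_N})$. On its spare vertices place a pullback of $D$ with fibres of sizes $\lfloor\alpha_i\delta n\rfloor$, and join the fibres over $D_0$ to all of $U$. Call the resulting graph $G_n$. Together with $U$ it is a solution. The bulk is a fraction $\lambda=1-O(\delta)$ of its vertices.

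We now allow negative powers of $n$ in terms, so that densities in the given graph $G$ are terms. Define
\[
X_0:=\frac{t(\Sigma_L,G)}{t(\Sigma_L,W)},\qquad X_1:=\frac{t(\Sigma_{L+1},G)}{t(\Sigma_{L+1},W)},
\]
\[
h(x):=t_x(K_{s+2},G)\sum_{i=s}^kX_1^{k-i}X_0^{i}\,t_x(f_i,G).
\]
These terms do not mention $U$, and all their factors are bounded.

\begin{lem}\label{lem:marker}
There is $c\neq0$ such that, uniformly over the vertices $v$ of $G_n$,
\[
h(v)=c\,\delta^{2s+1}(1+O(\delta))\ \text{ if }v\in U,\qquad h(v)=O(\delta^{2s+2})\ \text{ if }v\notin U.
\]
\end{lem}

\begin{proof}
Homomorphisms that send a non-root vertex into $K$ contribute $O(n^{-1/2})=O(\delta^L)$ to any density, so we may disregard them. There are no edges between the bulk and the $O(\delta n)$ spare vertices. Hence (\ref{eq:sample}) gives
\[
X_0=\lambda^L+O(\delta^L),\qquad X_1=\lambda^{L+1}+O(\delta^L).
\]

Let $v$ be a bulk vertex over $v'\in B_N$. Since the graphs in $f$ are connected, $t_v(f_i,G_n)=\lambda^it_{v'}(f_i,B_N)+O(\delta^L)$. As $(L+1)(k-i)+Li+i=(L+1)k$, the sum in $h(v)$ equals
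\[
\lambda^{(L+1)k}t_{v'}(f,B_N)+O(\delta^L)=O(\delta^L).
\]

If $v$ is spare, then $t_v(K_{s+2},G_n)=O(\delta^L)$ because $D$ contains no $K_{s+2}$. If $v\in K\setminus U$, then the same bound holds because $v$ has degree at most $n/N+\sqrt n$.

Finally let $v\in U$. Its neighbours outside $K$ are the fibres over $D_0$. So $t_v(F,G_n)=\delta^iP_F(\alpha)+O(\delta^L)$ for every connected rooted $F$ with $i$ non-root vertices. Since $L\geq s+2$ and $X_0,X_1=1+O(\delta)$, the claim holds with $c=P_{K_{s+2}}(\alpha)P_{f_s}(\alpha)$.
\end{proof}

The number $\delta$ is not a term, but $\delta^{e}=1/n$ is. So
\[
u_0(x):=n^{2s+1}\Big(\frac{h(x)}{c}\Big)^e=\Big(\frac{h(x)}{c\,\delta^{2s+1}}\Big)^e
\]
is a term. By Lemma~\ref{lem:marker}, in $G_n$ it differs from the indicator function $1_U$ by $O(\delta)$. The polynomial $3z^2-2z^3$ fixes 0 and 1 and has zero derivative at both. By applying it $l$ times to $u_0$ we get a term that differs from $1_U$ by $O(\delta^{2^l})$ in $G_n$.

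\subsection*{Step 4: eliminating $U$}

Let $H':=H+(|\zeta|-\theta N)^2$, where $|\zeta|$ and $N$ are the terms from Proposition~\ref{prop:sim}(3). Write all Boolean operations in $H'$ as polynomials. For a graph $G$ on $[n]$ and $u:[n]\to\mathbb{R}$, let $H'(G,u)$ be the value of $H'$ with $u(x)$ in place of $U(x)$. It is nonnegative, being a sum of squares. It is a polynomial of bounded degree in the values of $u$, and the absolute values of its coefficients sum to $n^{O(1)}$. So there is an integer $M$ such that
\begin{equation}\label{eq:lip}
|H'(G,u)-H'(G,1_V)|\leq n^M|u-1_V|
\end{equation}
whenever $n\geq2$, $V\subseteq[n]$ and $|u-1_V|\leq1$.

By Step 3 there is a term $u(x)$, not mentioning $U$, such that $|u-1_U|\leq n^{-M-2}$ in $G_n$ for large $n$. Define
\[
T(G):=H'(G,u)+n^{2M+2}\sum_xu(x)^2(1-u(x))^2.
\]
Since $H'(G_n,1_U)\leq1/4$, we have $T(G_n)\leq1/4+O(1/n)\leq1/3$ for large $n$.

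Conversely, let $G$ be any graph on $[n]$ with $T(G)\leq1/2$. Then $|u(x)(1-u(x))|\leq n^{-M-1}$ for all $x$, so $|u-1_V|\leq2n^{-M-1}$ for some set $V$. By (\ref{eq:lip}), $H'(G,1_V)<1$ for large $n$. As $H$ is integral, $G$ with $U:=V$ is a solution, and its code satisfies $\big||Z|-\theta N\big|<1$. By (\ref{eq:sound}) and Proposition~\ref{prop:sim}(1), $\dc(G,W)=o(1)$, uniformly over such $G$.

Choose $M'\geq3$ such that $n^{M'}T$ contains no negative powers of $n$, and apply Lemma~\ref{lem:terms}(a) to $-n^{M'}T$. The most probable worlds of the resulting MLN have $T\leq1/3$, so they converge to $W$. If its weights are multiplied by $\beta>0$, then the event $T>1/2$ has probability at most $2^{\binom n2-\beta n^{M'}/6}=o(1)$. This proves (4).\qed

\section{Proof of Theorem \ref{thm:entropy} and the rest of Theorem \ref{thm:algebraic}}\label{app:nec}

For $k\geq2$, let $\F_k$ be the set of isomorphism types of connected graphs with between 2 and $k$ vertices. We use vectors indexed by $F\in\F_k$:
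\[
\bc(G)_F:=\text{number of subgraphs of $G$ isomorphic to $F$},\qquad\bt_k(W)_F:=\frac{t(F,W)}{|\mathrm{Aut}(F)|}.
\]
For $a>0$ define $(a*z)_F:=a^{|F|}z_F$, where $|F|$ is the number of vertices. Then $\bc$ is additive over disjoint unions, and $n^{-1}*\bc(G)=\bt_k(W_G)+O(1/n)$ for $G\in\mathbf{W}_n$.

Suppose that $\M$ is quantifier-free with at most $k$ variables in each formula. By inclusion--exclusion, each $|\varphi(G)|$ is a linear combination of homomorphism counts of graphs with at most $k$ vertices. These counts are products over components. For a connected graph the count is $n$ or a linear function of $\bc(G)$. Hence
\begin{equation}\label{eq:suff}
\PP_n^\M(G)\text{ depends only on $n$ and $\bc(G)$.}
\end{equation}

\subsection*{Changing the densities}

Let $W$ be $k$-independent. For $F\in\F_k$, let $\partial_F(x)$ be the sum of $t_x(F,W)$ over all $|F|$ choices of a root, and put $g_F:=\partial_F-\int\partial_F$. The $g_F$ are bounded and linearly independent. For a graphon $V$ and small $y\in\mathbb{R}^{\F_k}$, let $V^y$ be $V$ with the uniform measure replaced by the measure of density $1+\sum_Fy_Fg_F$. After a change of variable this is again a graphon. As $y\to0$ we have $\dc(W^y,W)\to0$. Moreover
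\begin{equation}\label{eq:entlip}
|\Ent(V^y)-\Ent(V)|\leq C|y|,
\end{equation}
where $C$ does not depend on $V$.

\begin{lem}\label{lem:open}
The polynomial map $y\mapsto\bt_k(W^y)$ has an invertible derivative at $0$. In particular, it maps every neighbourhood of $0$ onto a neighbourhood of $\bt_k(W)$.
\end{lem}

\begin{proof}
The derivative of $t(F,W^y)$ with respect to $y_{F'}$ at 0 is $\int\partial_Fg_{F'}=\int g_Fg_{F'}$. This is the Gram matrix of linearly independent functions.
\end{proof}

\subsection*{Matching the counts exactly}

Without rescaling, changing one count by 1 can change the probability by a factor larger than the number of all graphs. So we need exact equality of counts.

\begin{lem}\label{lem:exact}
Let $W$ be $k$-independent, and let $v_n$ be integer vectors with $n^{-1}*v_n\to\bt_k(W)$. For every $\eps>0$ and all large $n$, at least $2^{(\Ent(W)-\eps)\binom n2}$ graphs $G\in\mathbf{W}_n$ satisfy $\bc(G)=v_n$ and $\dc(G,W)<\eps$.
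\end{lem}

\begin{proof}
Write $\bt:=\bt_k(W)$. By Lemma~\ref{lem:open} there is $\eta>0$ such that each $\bt+z$ with $|z|\leq\eta$ equals $\bt_k(V)$ for some graphon $V$. By (G2) there is $i_0$ such that, for all $i>i_0$ and all such $z$, some graph $G$ with $2^i$ vertices satisfies $|2^{-i}*\bc(G)-\bt-z|\leq2^{-k}\eta$.

{\em Claim.} There are a vector $\ba$ and an integer $C_0$ with the following property. Let $i\geq i_0$ and $\ba_i:=\ba+\sum_{h=i_0+1}^i2^h*\bt$. Then every integer vector $\ba_i+2^i*z$ with $|z|\leq\eta$ equals $\bc(G)$ for a graph $G$ with at most $2^{i+1}+C_0$ vertices.

The vectors $\bc(F)$, $F\in\F_k$, form a unitriangular matrix when ordered by number of edges. So they are a basis of $\mathbb{Z}^{\F_k}$. Take $\ba:=M\sum_F\bc(F)$ for a large integer $M$. Then each of the finitely many vectors in the case $i=i_0$ is a nonnegative integer combination of the $\bc(F)$, and is realized by a disjoint union. This determines $C_0$.

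For $i>i_0$, choose $G$ on $2^i$ vertices with $\bc(G)=2^i*(\bt+z-z')$ and $|z'|\leq2^{-k}\eta$. Then
\[
\ba_i+2^i*z-\bc(G)=\ba_{i-1}+2^{i-1}*(2*z'),\qquad|2*z'|\leq\eta.
\]
By induction this vector is realized on at most $2^i+C_0$ further vertices. The claim follows.

Now fix a small $\gamma>0$. For large $n$ choose $i$ with $\gamma n\leq2^i<2\gamma n$, and let $n':=n-2^{i+1}-C_0$. The vector $(n')^{-1}*(v_n-\ba_i)$ is within $O(\gamma)$ of $\bt$. By Lemma~\ref{lem:open} it equals $\bt_k(W^y)$ for some $y$ with $|y|=O(\gamma)$. Let $\mathbf{X}$ be the set of graphs $G'$ on $[n']$ such that
\[
\dc(G',W^y)\leq\gamma\quad\text{and}\quad|(n')^{-1}*\bc(G')-\bt_k(W^y)|\leq\gamma^k\eta.
\]
For $G'\in\mathbf{X}$ we have $v_n-\bc(G')=\ba_i+2^i*z$ with $|z|\leq\eta$. By the claim, and by adding isolated vertices, $G'$ extends to a graph $G$ on $[n]$ with $\bc(G)=v_n$. If $\gamma$ is small enough, then $\dc(G,W)<\eps$.

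It remains to bound $|\mathbf{X}|$. By (G2) the $W^y$-random graph on $[n']$ lies in $\mathbf{X}$ with probability $1-o(1)$. So its Shannon entropy is at most $\log|\mathbf{X}|+o(n^2)$. Conditioning on the sample points shows that this entropy is at least $\binom{n'}2\Ent(W^y)$. By (\ref{eq:entlip}), $\log|\mathbf{X}|\geq(\Ent(W)-O(\gamma))\binom n2$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:algebraic}]
Clearly (4) implies (3). Suppose that (3) holds for an MLN with at most $k$ variables in each formula, and that $W$ is transcendental. Apply Lemma~\ref{lem:open} with $k+1$ in place of $k$. It gives graphons $W'$ arbitrarily close to $W$ with $\bt_k(W')=\bt_k(W)$ and $t(K_{k+1},W')\neq t(K_{k+1},W)$. Fix one that is close enough to be $k$-independent. Let $G_n$ be most probable worlds, and apply Lemma~\ref{lem:exact} to $W'$ and $v_n=\bc(G_n)$. By (\ref{eq:suff}) we obtain most probable worlds that converge to $W'$, a contradiction. So (3) implies (1).

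If $W$ is transcendental, then Lemma~\ref{lem:open} shows that (2) fails. If instead $t_x(f,W)=0$ almost everywhere with $f\neq0$, consider $V\mapsto\int t_x(f,V)^2dx$. This is a constant plus a linear combination as in (2). It is nonnegative and vanishes at $W$. It is positive at $W^*$ by Example~\ref{ex:trans}, so the combination is nonzero. Thus (1) and (2) are equivalent.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
(a) Let $\M$ converge to $W$ and have at most $k$ variables in each formula. Choose $\gamma_n\to0$ such that the set $\mathbf{X}_n$ of graphs within distance $\gamma_n$ of $W$ has probability at least $1/2$. By (G5), $|\mathbf{X}_n|\leq2^{(\Ent(W)+o(1))\binom n2}$. So some $G_n\in\mathbf{X}_n$ has probability at least $2^{-(\Ent(W)+o(1))\binom n2}$.

Let $\bt_{2k}(V)=\bt_{2k}(W)$. Then $V$ is $k$-independent. By Lemma~\ref{lem:exact} and (\ref{eq:suff}), at least $2^{(\Ent(V)-o(1))\binom n2}$ graphs have the same probability as $G_n$. Hence $\Ent(V)\leq\Ent(W)$, and $W$ is an entropy maximizer.

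Now suppose that $\{W<\eps\}$ has measure $\mu>0$, where $\eps<1/4$, and let $J$ be its indicator function. Use the reweighting of Lemma~\ref{lem:open} with $2k$ in place of $k$. By the implicit function theorem there is a smooth curve $y(a)$ with $y(0)=0$ and $\bt_{2k}((W+aJ)^{y(a)})=\bt_{2k}(W)$ for small $a\geq0$. The derivative of $\bt_{2k}(W+aJ)$ at $a=0$ is $O(\mu)$. So $|y'(0)|\leq C_1\mu$, where $C_1$ does not depend on $\eps$. For $0<a\leq\eps$, (\ref{eq:entlip}) gives
\[
\Ent\big((W+aJ)^{y(a)}\big)-\Ent(W)\geq a\mu\Big(\log\frac{1-2\eps}{2\eps}-CC_1\Big)-o(a).
\]
If $\eps$ is small, this is positive for small $a$, a contradiction. So $W\geq\eps$ almost everywhere for some $\eps>0$. The argument near 1 is symmetric.

(b) Let $k\geq2$ witness that $W$ is a strict entropy maximizer. Put
\[
T(G):=\sum_{F\in\F_k}\big(\bc(G)_F-n^{|F|}\bt_k(W)_F\big)^2,
\]
and apply Lemma~\ref{lem:terms}(a) to $-nT$. Let $v_n$ be an integer vector nearest to $n*\bt_k(W)$ in every coordinate. By Lemma~\ref{lem:exact}, at least $2^{(\Ent(W)-o(1))\binom n2}$ graphs have $\bc(G)=v_n$. They minimize $T$, and the minimum is $O(1)$. So every graph has probability at most $2^{-(\Ent(W)-o(1))\binom n2}$, and the event $T\geq n^2$ has probability $o(1)$. Outside this event, $\bt_k(W_G)=\bt_k(W)+O(1/n)$.

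Fix $\gamma>0$. By compactness, upper semicontinuity and strictness, there is $\eps>0$ such that $\Ent\leq\Ent(W)-\eps$ on the closed set
\[
\{V:\ \dc(V,W)\geq\gamma,\ |\bt_k(V)-\bt_k(W)|\leq\eps\}.
\]
By (G5) the graphs in this set have total probability $o(1)$. Hence $\dc(G,W)<\gamma$ with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BVGS} P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu, Symmetric weighted first-order model counting, {\em Proceedings of PODS} (2015).

\bibitem{CD} S. Chatterjee, P. Diaconis, Estimating and understanding exponential random graph models, {\em Ann. Statist.} 41 (2013).

\bibitem{CV} S. Chatterjee, S. R. S. Varadhan, The large deviation principle for the Erd\H{o}s--R\'enyi random graph, {\em European J. Combin.} 32 (2011).

\bibitem{CKM} J. W. Cooper, D. Kr\'al', T. L. Martins, Finitely forcible graph limits are universal, {\em Adv. Math.} 340 (2018).

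\bibitem{DJ} P. Diaconis, S. Janson, Graph limits and exchangeable random graphs, {\em Rend. Mat. Appl.} 28 (2008).

\bibitem{ELS} P. Erd\H{o}s, L. Lov\'asz, J. Spencer, Strong independence of graphcopy functions, in {\em Graph Theory and Related Topics}, Academic Press (1979).

\bibitem{HS} B. Hellouin de Menibus, M. Sablik, Characterization of sets of limit measures of a cellular automaton iterated on a random configuration, {\em Ergodic Theory Dynam. Systems} 38 (2018).

\bibitem{Jae} M. Jaeger, Lower complexity bounds for lifted inference, {\em Theory Pract. Log. Program.} 15 (2015).

\bibitem{JS} M. Jaeger, O. Schulte, A complete characterization of projectivity for statistical relational models, {\em Proceedings of IJCAI} (2020).

\bibitem{Kop} V. Koponen, Domain size asymptotics for Markov logic networks, arXiv:2509.04192.

\bibitem{KLNS} D. Kr\'al', L. M. Lov\'asz, J. A. Noel, J. Sosnovec, Finitely forcible graphons with an almost arbitrary structure, {\em Discrete Analysis} (2020).

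\bibitem{Kuz} O. Ku\v{z}elka, Complex Markov logic networks: expressivity and liftability, {\em Proceedings of UAI} (2020).

\bibitem{Lov} L. Lov\'asz, {\em Large Networks and Graph Limits}, American Mathematical Society (2012).

\bibitem{LS} L. Lov\'asz, B. Szegedy, Finitely forcible graphons, {\em J. Combin. Theory Ser. B} 101 (2011).

\bibitem{Mit} H. Mittal, A. Bhardwaj, V. Gogate, P. Singla, Domain-size aware Markov logic networks, {\em Proceedings of AISTATS} (2019).

\bibitem{Poo} D. Poole, D. Buchman, S. M. Kazemi, K. Kersting, S. Natarajan, Population size extrapolation in relational probabilistic modelling, {\em Proceedings of SUM} (2014).

\bibitem{RS} C. Radin, L. Sadun, Phase transitions in a complex network, {\em J. Phys. A} 46 (2013).

\bibitem{RD} M. Richardson, P. Domingos, Markov logic networks, {\em Machine Learning} 62 (2006).

\bibitem{SSZ} A. Sah, M. Sawhney, D. G. Zhu, Local limit theorem for joint subgraph counts, arXiv:2412.09535.

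\bibitem{Sch} H. Schein, Exact realization of edge and induced three-vertex subgraph counts, arXiv:2610.30166.

\bibitem{SS} H. T. Siegelmann, E. D. Sontag, Analog computation via neural networks, {\em Theoret. Comput. Sci.} 131 (1994).

\bibitem{TK1} Y. Tousinejad, V. Koponen, Random coloured digraphs defined by a Markov logic network, arXiv:2606.23715.

\bibitem{TK2} Y. Tousinejad, V. Koponen, Exponential random graph models with soft clique constraints, arXiv:2608.30869.

\bibitem{Wei} F. Weitk\"amper, Scaling the weight parameters in Markov logic networks and relational logistic regression models, {\em Machine Learning} 114 (2025).

\end{thebibliography}

\end{document}
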